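# A Square-Root-Log Threshold for Stiff Smoothness Priors in Kernel Correlation Registration of Random Textures

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-rigid registration by kernel density correlation (KDC) pairs a robust data term with a bounded smoothness penalty, and is meant to withstand background clutter without modeling it. We ask which penalties achieve this. We consider stationary, finitely dependent textures that rigid KDC can register, slowly varying deformations, and penalties that are sufficiently stiff at small jumps. The side of the template is at least a large multiple of $\sqrt{\log R}$, where $R$ is the search range.

In this regime one number governs the near-minimizers of the energy: the smallest ratio of the penalty for a jump $t$ to $\sqrt{m\log t}$, where $m$ is the dimension of the displacement. Its critical value $a_*$ is a rate–distortion constant of the texture. Above $a_*$, almost all pixels are registered correctly in every clutter that does not depend on the template. Below $a_*$, if the search range leaves room for clutter, some clutter makes almost all pixels wrong. For bounded priors, including those of KDC and Potts, the critical weight is therefore $a_*\sqrt{m\log R}$. For noisy random-dot stereograms $a_*$ is explicit and positive, and no added clutter is needed. A suitable $\sqrt{\log t}$ penalty also finds visible moving squares with side of order $\sqrt{\log R}$. This order is optimal for independent pixels, and faster-growing penalties miss it.

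## 1. Introduction

Non-rigid registration is usually posed as the minimization of an energy with two terms. A data term rewards agreement between the template and the target, and a smoothness term penalizes differences between neighboring displacements. Singh, Arora and Ahuja [1] proposed KDC as a data term that resists occlusion and clutter without a model of either. To preserve object boundaries they combined it with the bounded penalty $\alpha(1-e^{-t^2/\sigma_d^2})$. Potts and truncated penalties [2] are bounded for the same reason, while the Lorentzian [3] grows logarithmically.

The robustness analysis in [1] is a simulation of rigid translation. A non-rigid field has another way to exploit clutter. It can cut the template into pieces and send each piece to a place where it happens to fit. A weak penalty permits this. A strong penalty suppresses small objects that really do move far, a familiar difficulty in optical flow [4]. How fast, then, should the penalty grow?

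Two lines of work bear on this question. The first studies the optimization problem, for example [7, 8]. Experiments in [5, 6] showed that stereo solutions of lower energy, even global optima, need not be more accurate. The second studies false matches for rigid motions [9], single blocks [10, 12] and one-dimensional alignments [11]. The closest results are the penalty-driven phase transition for random sequences of Arratia and Waterman [11], and the link between approximate pattern matching and rate–distortion theory developed by Dembo and Kontoyiannis [12]. We know of no earlier threshold of the following kind for a two-dimensional registration energy.

We make three contributions, under the assumptions of Sections 2 and 3. First, we prove an all-or-nothing threshold, with its exact constant, for all sufficiently stiff nondecreasing penalties at once. The main work is to show that no hierarchy of pieces within pieces, in any clutter, beats a patchwork at a single scale. Second, we show that when $a_*>0$ the energy of [1], with a large fixed weight, has the wrong global minimizer once the search range is large enough, even in i.i.d. clutter. Third, we give a penalty that repairs this without losing small objects, and whose tail depends only on the dependence range of the texture.

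The results are asymptotic, and they concern global near-minimizers. They do not contradict the experiments of [1], which use a local method. Our proofs borrow random coding [13, 12], the optimality condition for codebooks [14], and randomly shifted label partitions [15]. The use of nested entropy constraints follows the generalized random energy model [16].

Section 2 describes the images and defines $a_*$. Section 3 introduces the energy, and Section 4 states the threshold theorem. Section 5 applies it to stereo and to small moving objects. The main proofs are in the Appendix.

## 2. Registration of Random Textures in Clutter

Let $\Omega=\{1,\dots,n\}^2$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm; logarithms are natural. Displacements lie in $\mathbb R^m$. Here $m=2$ for general motion, and $m=1$ (the horizontal axis) for rectified stereo. The template $X$ on $\Omega$ and the target $J$ on $\mathbb Z^2$ take values in a finite set $\mathcal V$.

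**Definition 2.1 (KDC score).** Let $k:\mathcal V^2\to[0,1]$. Let $G:\mathbb R^2\to[0,\infty)$ be Lipschitz with a unique maximum at $0$, and suppose that $G(t)+|\nabla G(t)|\le Ce^{-|t|}$ and $\sum_jG(t-j)\le\sum_jG(j)=1$. The score of pixel $i$ at displacement $t$ is
$$\varphi_i(t)=\sum_{j\in\mathbb Z^2}k(X_i,J_j)\,G(i+t-j)\in[0,1].$$

Gaussian kernels give the KDC of [1], up to normalization; they satisfy the last inequality by Poisson summation. The tent kernel $G(t)=(1-|t_1|)_+(1-|t_2|)_+$ gives an ordinary pixelwise score with bilinear interpolation.

**Definition 2.2 (Scene).** A *texture* is a stationary random field $(X_i,Y_i)_{i\in\mathbb Z^2}$ whose restrictions to any two sets at distance greater than $r$ are independent. The *true displacement* is a deterministic map $u^*:\Omega\to\mathbb Z^m\cap[-R,R]^m$ with
$$|u^*_i-u^*_{i'}|\le1+|i-i'|/40. \tag{1}$$
Put $D^*(i)=i+u^*_i$. Each target pixel in $D^*(\Omega)$ shows $Y_i$ for a fixed one of its preimages $i$. The other target pixels are *clutter*. They may be arbitrary functions of the texture outside $\Omega$ and of independent randomness.

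Thus $Y$ is the appearance of the object in the target. It may include noise, blur and random occluders of bounded size. Condition (1) holds for a rounded $\frac1{40}$-Lipschitz warp. Some restriction on clutter is necessary, since clutter that knows the template could contain a second copy of it.

### 2.1. Statistical Analysis

The mean score at a misalignment $t\in\mathbb R^m$ is $M(t)=\sum_j\mathbb E\,k(X_0,Y_j)\,G(t-j)$. Put
$$\mu=M(0),\qquad \nu=\max_{y\in\mathcal V}\mathbb E\,k(X_0,y).$$
We call $m$, $k$, $G$ and the law of the texture the *model*. We always assume
$$\nu<\mu,\qquad M(t)<\mu\ \text{ for } t\ne0. \tag{H}$$
This says that rigid KDC prefers the truth to a flat background and to any shift. Since $M$ is continuous and $\limsup_{|t|\to\infty}M(t)\le\nu$, we have $\mu_\delta:=\sup_{|t|\ge\delta}M(t)<\mu$ for every $\delta>0$.

Next we measure how well clutter can imitate the template. For $B_s=\{1,\dots,s\}^2$, an offset $\theta\in[0,1)^m$ and tiles $x,y\in\mathcal V^{B_s}$, let
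$$f_{s,\theta}(x,y)=\sum_{i,j\in B_s}k(x_i,y_j)\,G(i+\theta-j).$$
For a law $Q$ on tiles, let
$$Z(x)=\sum_yQ(y)\,e^{\lambda f_{s,\theta}(x,y)},\qquad \Lambda_Q(\lambda)=s^{-2}\,\mathbb E\log Z(X_{B_s}).$$
The function $\Lambda=\sup_{s,\theta,Q}\Lambda_Q$ is the dual form of the rate–distortion function for this score [14]. Define
$$\Phi(a)=\sup_{\lambda>0}\Big(\frac{\Lambda(\lambda)}\lambda-a^2\lambda\Big),\qquad a_*^2=\sup_{\lambda>0}\frac{\Lambda(\lambda)-\lambda\mu}{\lambda^2}. \tag{2}$$

**Lemma 2.3.** *The function $\Phi$ is continuous and nonincreasing on $[0,\infty)$. It satisfies $\Phi(a)>\mu$ for $a<a_*$ and $\Phi(a)<\mu$ for $a>a_*$. Moreover,*
$$0\le a_*<\frac{r+1}{\sqrt8},\qquad \Phi(0)=\sup_{s,\theta}s^{-2}\,\mathbb E\max_yf_{s,\theta}(X_{B_s},y).$$
*If $r=0$ and $(X_0,Y_0)$ has full support, then $a_*>0$.*

The proof is in the Appendix.

## 3. The Energy and the Tail of the Prior

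For a displacement field $u:\Omega\to[-R,R]^m$, the energy is
$$E(u)=-\sum_{i\in\Omega}\varphi_i(u_i)+E_s(u),\qquad E_s(u)=\sum_{ii'}\rho(\|u_i-u_{i'}\|). \tag{3}$$
The second sum runs over the edges joining horizontal or vertical neighbors. The penalty $\rho$ is nondecreasing, with $\rho(0)=0$. Its *tail coefficient* is
$$a(\rho)=\inf_{1<t\le R}\frac{\rho(t)}{\sqrt{m\log t}}.$$

**Definition 3.1.** The data $(n,R,\rho,u^*)$ are *$A$-admissible* if $R\ge2$ and
$$n\ge A\sqrt{\log R},\qquad \rho(t)\ge A\min(t^2,1)\ \text{ for all }t,\qquad E_s(u^*)\le n^2/A.$$
A *near-minimizer* is a field with $E(u)\le\inf E+n^2/A$.

The second condition is what we call stiffness. The third says that the true deformation is cheap, and it holds for every translation.

Fix $\delta,\varepsilon>0$, and let $N(u)$ count the pixels with $|u_i-u_i^*|<\delta$. Registration *succeeds* if, with probability at least $1-\varepsilon$, every near-minimizer has $N(u)\ge(1-\varepsilon)n^2$. It *fails* if, with probability at least $1-\varepsilon$, every near-minimizer has $N(u)\le\varepsilon n^2$. Success is strongest for small $\delta$, and failure is strongest for large $\delta$.

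An informal calculation explains the square root. Cut the template into squares of side $S$, and let each square choose among about $t^m$ positions. This encodes the template at the rate $h=m\log t/S^2$ per pixel. If $\rho(t)=a\sqrt{m\log t}$, the cuts cost $2\rho(t)/S=2a\sqrt h$ per pixel, whatever $t$ is. Maximizing score minus cost over $h$ gives $\Phi(a)$, to be compared with the true score $\mu$.

## 4. The Threshold Theorem

We bound the energy from both sides. The first bound holds for all fields simultaneously.

**Proposition 4.1.** *Fix a model, $a\ge0$ and $\delta,\varepsilon>0$. Let $A$ be sufficiently large, and let the data be $A$-admissible with $a(\rho)\ge a$. For every clutter, with probability at least $1-\varepsilon$, all fields $u$ satisfy*
$$-E(u)\le\mu N(u)+\max\{\mu_\delta,\Phi(a)\}\,\big(n^2-N(u)\big)+\varepsilon n^2. \tag{4}$$

The second bound is attained by a patchwork. It applies in either of two situations.

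- **(S1)** $R\ge3n$, and those cells of the grid $B_s+s\mathbb Z^2$ that avoid $D^*(\Omega)$ contain i.i.d. tiles of law $Q$, independent of the texture.
- **(S2)** $r=0$, $u^*=0$, $J=Y$ everywhere, and $Q$ is the law of $Y_{B_s}$.

**Proposition 4.2.** *Fix a model, $s$, $\theta$, $Q$ and $a,\lambda,\varepsilon>0$. Let $A$ be sufficiently large, and let the data be $A$-admissible with $\rho(t)\le a\sqrt{m\log t}$ for some $t\in(1,R]$. Under (S1) or (S2), with probability at least $1-\varepsilon$,*
$$-\inf E\ge\big(\Lambda_Q(\lambda)/\lambda-a^2\lambda-\varepsilon\big)n^2. \tag{5}$$

The two bounds match, which gives our main result.

**Theorem 4.3.** *Fix a model, $\delta,\varepsilon>0$, and $a\ge0$ with $a\neq a_*$. For all sufficiently large $A$ and all $A$-admissible data, the following hold.*

1. *If $a>a_*$ and $a(\rho)\ge a$, registration succeeds for every clutter.*
2. *If $a<a_*$, $a(\rho)\le a$ and $R\ge3n$, registration fails for some deterministic clutter.*

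*Proof.* The theorem and both propositions are proved in the Appendix.

A penalty that is too weak at a single scale $t$ is thus enough for failure, however strong it is at smaller scales.

## 5. Applications

### 5.1. Bounded Priors and Stereo Registration

Let $\rho=\alpha\rho_0$, where $\rho_0$ is fixed and nondecreasing, $\rho_0(0)=0$, $\rho_0(\infty)=1$, and $\rho_0(t)\ge c_0\min(t^2,1)$ for some $c_0>0$. This covers the prior of [1] and the Potts, truncated linear and truncated quadratic priors. Stiffness holds as soon as $\alpha\ge A/c_0$.

**Corollary 5.1.** *Fix a model, $\delta,\varepsilon>0$ and $a\ne a_*$. For sufficiently large $A$ and $A$-admissible data, the following hold.*

1. *If $a>a_*$ and $\alpha\ge a\sqrt{m\log R}$, registration succeeds for every clutter.*
2. *If $a<a_*$, $\alpha\le a\sqrt{m\log R}$ and $R\ge3n$, registration fails for some clutter.*
3. *Suppose $a_*>0$. Assume either that $R\ge3n$ and the clutter is i.i.d., independent of the texture, with a fixed law of full support, or that (S2) holds and $Y_0$ has full support. Then there is $c>0$, independent of $n$, $R$ and $\alpha$, such that registration fails whenever $\alpha\le c\sqrt{\log R}$.*

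*Proof.* Stiffness gives $\alpha\ge A$. For part 1, choose $a'\in(a_*,a)$ and $t_1>1$ with $\rho_0(t_1)\ge a'/a$. For $t_1\le t\le R$ we have $\rho(t)\ge a'\sqrt{m\log R}$. For $1<t<t_1$ we have $\rho(t)\ge A\ge a'\sqrt{m\log t_1}$. Hence $a(\rho)\ge a'$, and Theorem 4.3 applies.

Part 2 follows from $a(\rho)\le\alpha/\sqrt{m\log R}$.

In part 3, $Q$ has full support for every $s$. Thus $\Lambda_Q(\lambda)/\lambda\to s^{-2}\,\mathbb E\max_yf_{s,\theta}$ as $\lambda\to\infty$. Given $\eta>0$, choose $s,\theta,\lambda$ with $\Lambda_Q(\lambda)/\lambda\ge\Phi(0)-\eta$, and then $c>0$ with $c^2\lambda\le\eta$. Apply (5) with $t=R$ and coefficient $c$, and (4) with coefficient $0$, both with error $\eta$. Every near-minimizer then satisfies $(\Phi(0)-\mu)N(u)\le(4\eta+1/A)n^2$. Since $\Phi(0)>\mu$, a small $\eta$ finishes the proof. ∎

In the situations of part 3, every sufficiently large fixed weight eventually fails as $R$ grows. For the classical test images of stereo vision, the image pair itself is the worst clutter.

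**Corollary 5.2 (Random-dot stereograms).** *Let the $X_i$ be independent fair bits, and let $Y$ be obtained by flipping each bit independently with probability $p\in(0,\frac12)$. Take $k(x,y)=\mathbf 1\{x=y\}$ and the tent kernel. Then*
$$a_*^2=\sup_{\lambda>0}\frac{\log\cosh(\lambda/2)-(\frac12-p)\lambda}{\lambda^2}>0.$$
*For the pair $J=Y$ with $u^*=0$, registration fails under the hypotheses of Theorem 4.3(2), without the condition $R\ge3n$. As $p\uparrow\frac12$, $a_*\to1/\sqrt8$.*

*Proof.* Here $M(t)=\frac12+(\frac12-p)G(t)$ and $\nu=\frac12$, so (H) holds with $\mu=1-p$. For fixed $y$, we can write $f_{s,\theta}(X,y)=\sum_ig_i(X_i)$ with $g_i\ge0$ and $g_i(0)+g_i(1)\le1$. Convexity gives $\mathbb Ee^{\lambda g_i(X_i)}\le(1+e^\lambda)/2$. By Jensen's inequality, $\Lambda(\lambda)\le\log\frac{1+e^\lambda}2$.

Equality holds for $s=1$, $\theta=0$ and uniform $Q$. This gives the formula, and it lets us use (S2) in place of (S1) in the proof of Theorem 4.3(2). The limit follows from $\sup_\lambda\lambda^{-2}\log\cosh(\lambda/2)=1/8$. ∎

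In this example the true field and the patchwork are integer-valued. The conclusions therefore also hold for the usual Potts energy with discrete disparities.

### 5.2. Small Moving Objects

In tracking, an object may move far relative to its surroundings, which may themselves be occluded. We now ask how small such an object can be.

**Theorem 5.3.**

1. *Fix a model, $\delta,\varepsilon>0$ and $a>a_*$, and let $A$ be sufficiently large. Suppose $R\ge2$, $\rho(t)\ge A\min(t^2,1)$ and $a(\rho)\ge a$. Let $\Omega'\subset\Omega$ be a square of side $b\ge A\max\{\sqrt{\log R},\rho(3R)\}$. Suppose $J_{i+z}=Y_i$ on $\Omega'$ for some $z\in\mathbb Z^m\cap[-R,R]^m$, and all other target pixels are clutter relative to $\Omega'$. With probability at least $1-\varepsilon$, every minimizer of (3) is within $\delta$ of $z$ on all but $\varepsilon b^2$ pixels of $\Omega'$.*
2. *Let $r=0$ and $n=b$. Let $u^*$ be a uniformly random translation $z\in\mathbb Z^m\cap[-R,R]^m$, and let the clutter be independent of everything else and i.i.d. with the law of $Y_0$. No estimator finds $z$ with probability greater than $(b^2\log|\mathcal V|+\log2)/(m\log R)$.*
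3. *Let $n=3b$, and consider the field equal to $z\neq0$ on the central square of side $b$ and to $0$ elsewhere, with $z\in\mathbb Z^m$. If $\rho((|z|-1)/n)>12b$, then for any images, no minimizer is within $\frac12$ of this field on all but $b^2/4$ pixels.*

*Proof.* For part 1, the edges leaving $\Omega'$ cost at most $4b\rho(3R)\le4b^2/A$ in any field. A minimizer on $\Omega$ therefore restricts to a near-minimizer on $\Omega'$, with $A/4$ in place of $A$. Apply Theorem 4.3(1) to $\Omega'$.

For part 2, the law of $J$ does not depend on $z$. Hence $I(z;X,J)=I(z;X\mid J)\le b^2\log|\mathcal V|$. There are at least $R^m$ values of $z$, so Fano's inequality gives the bound.

For part 3, suppose a minimizer $u$ were that accurate. At least $3b/4$ rows would contain both an accurate object pixel and an accurate background pixel. Each such row has a jump of size at least $(|z|-1)/n$, so $E_s(u)>9b^2=n^2$. Then $E(u)>0$, whereas a constant field has nonpositive energy. ∎

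These results single out the penalty
$$\rho^\circ(t)=2A\big(1-e^{-t^2}\big)+a\Big(\sqrt{1+\tfrac m2\log(1+t^2)}-1\Big),\qquad a=\frac{r+1}{\sqrt8}. \tag{6}$$
For $A\ge a$ it is stiff, and $a(\rho^\circ)\ge a>a_*$ for every $R$. Also $\rho^\circ(3R)=O(\sqrt{\log R})$. For large $A$, it therefore finds squares whose side is a large multiple of $\sqrt{\log R}$, which is the optimal order by part 2. Only $A$ depends on the details of the model. By Corollary 5.2, no constant smaller than $1/\sqrt8$ works for all models with $r=0$.

Other growth rates do worse. If $a_*>0$, a fixed, sufficiently stiff penalty with $\rho(t)/\sqrt{\log t}\to0$ fails for large $R$ by Theorem 4.3(2). If $\rho(t)/\sqrt{\log t}\to\infty$, as for the Lorentzian and total variation, part 3 applies for large $R$ to a square with side of order $\sqrt{\log R}$ that moves by about $R$.

Finally, $\rho^\circ$ is concave in $t^2$. The quadratic upper bound used in [1] therefore remains valid, and their reweighted least squares iteration needs only new smoothness weights.

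## 6. Conclusions

For finitely dependent textures, slow deformations and stiff priors, robustness to clutter is decided by comparing the penalty with $a_*\sqrt{m\log t}$. When $a_*>0$, a robust data term does not protect a fixed bounded prior as the search range grows. A square-root-log tail gives this protection and keeps the optimal order of resolution.

We have not estimated $A$, so we make no quantitative claim about images of benchmark size. Moderate stiffness, long-range dependence and the critical case $a(\rho)=a_*$ remain open. So does the question of when local descent reaches a near-minimizer.

## Appendix

The letter $C$ denotes constants depending only on the model, $a$ and $\delta$. We use two elementary estimates.

First, let $W$ be a sum of $N$ variables in $[0,1]$, indexed by distinct lattice points and with dependence range $r'$. Hölder's inequality over residue classes modulo $r'+1$, followed by Hoeffding's lemma, gives (see [17])
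$$\log\mathbb Ee^{\lambda(W-\mathbb EW)}\le(r'+1)^2\lambda^2N/8. \tag{7}$$
For $N\le n^2$, a deviation of $\eta n^2$ thus has probability at most $2e^{-cn^2}$, where $c>0$ depends only on $\eta$ and $r'$.

Second, if $B$ is a translate of $B_s$ and $z\in\mathbb Z^m$, the decay of $G$ gives
$$0\le\sum_{i\in B}\varphi_i(z+\theta)-f_{s,\theta}(X_B,J_{B+z})\le Cs. \tag{8}$$

### Proof of Lemma 2.3

For fixed $y$, $f_{s,\theta}(X,y)$ is a sum of $s^2$ terms in $[0,1]$ with means at most $\nu$. Jensen's inequality and (7) give $\Lambda(\lambda)\le\lambda\nu+(r+1)^2\lambda^2/8$. Hence $\Phi((r+1)/\sqrt8)\le\nu<\mu$.

As a function of $a^2$, $\Phi$ is a finite supremum of nonincreasing affine functions. It is therefore convex, nonincreasing and continuous. Since it falls below $\mu$, it takes the value $\mu$ at most once. By (2), $\Phi(a)\le\mu$ exactly when $a\ge a_*$. This proves the sign statements and the bound on $a_*$.

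Next, $\Lambda_Q(\lambda)/\lambda\le s^{-2}\,\mathbb E\max_yf_{s,\theta}$, with equality in the limit $\lambda\to\infty$ when $Q$ has full support. This gives the formula for $\Phi(0)$.

For the last claim put $F(y)=\sum_iG(i)k(X_i,y)$. Taking $\theta=0$ and $s\to\infty$ gives $\Phi(0)\ge\mathbb E\max_yF(y)$. Stationarity gives $\mu=\mathbb EF(Y_0)$. If $\Phi(0)\le\mu$, then $Y_0$ maximizes $F$ almost surely. Given $X$, the variable $Y_0$ has full support, so $F$ is almost surely constant in $y$. Then $\mu\le\nu$, contrary to (H). ∎

### An inequality for nested pieces

The next lemma is the reason that hierarchies of pieces gain nothing. Fix $\beta>0$ and put $\tau_l=\sqrt{\beta l}$.

**Lemma A.1.** *Let each of $\mathcal C_1,\dots,\mathcal C_L$ be a family of disjoint nonempty subsets of $\Omega$. Suppose that, for $l\ge2$, each member of $\mathcal C_l$ is a union of members of $\mathcal C_{l-1}$. Define*
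$$\sigma_i=\max\{\tau_l/\sqrt{|\Gamma|}: i\in\Gamma\in\mathcal C_l\},\qquad \sigma_\Gamma=\min_{i\in\Gamma}\sigma_i,$$
*where an empty maximum is $0$. Then*
$$\sum_i\sigma_i+\sum_l\sum_{\Gamma\in\mathcal C_l}\frac\beta{\sigma_\Gamma}\le2\sum_l(\tau_l-\tau_{l-1})\sum_{\Gamma\in\mathcal C_l}\sqrt{|\Gamma|}. \tag{9}$$

*Proof.* Insert the sets one at a time, in order of increasing level. Inserting $\Gamma\in\mathcal C_l$ replaces $\sigma_i$ by $\max(\sigma_i,h)$ on $\Gamma$, where $h=\tau_l/\sqrt{|\Gamma|}$. No existing term of the double sum increases. Let $g$ be the previous minimum of $\sigma$ on $\Gamma$. We show that the left side grows by at most $2(\tau_l-\tau_{l-1})\sqrt{|\Gamma|}$.

If $l=1$, it grows by $|\Gamma|h+\beta/h=2\tau_1\sqrt{|\Gamma|}$.

If $l\ge2$ and $g\ge h$, it grows by at most $\beta/h=(\tau_l^2-\tau_{l-1}^2)\sqrt{|\Gamma|}/\tau_l$, which is small enough.

If $l\ge2$ and $g<h$, then $g>0$. Take a pixel of $\Gamma$ where the minimum was attained. It lies in $l-1$ lower-level subsets of $\Gamma$, and each of their minima rises from $g$ to $h$. The growth is therefore at most
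$$|\Gamma|(h-g)+\frac\beta h-\tau_{l-1}^2\Big(\frac1g-\frac1h\Big)=2\tau_l\sqrt{|\Gamma|}-\Big(|\Gamma|g+\frac{\tau_{l-1}^2}g\Big).$$
The last bracket is at least $2\tau_{l-1}\sqrt{|\Gamma|}$. ∎

### Proof of Proposition 4.1

Choose a large integer $q$, and put $\eta=1/q$, $s=q$ and $T=\delta+1+32(s+r+3)$. Choose an integer $K>r$ such that $\sum_{|j|\ge K}G(t-j)\le\eta$ whenever $|t|\le T$. The constant $A$ is chosen last. The notation $o(\cdot)$ refers to $A\to\infty$, uniformly in the data and the field. Constants $C_q$ may also depend on $q$. Put $\beta=m\log4$.

We may assume $E_s(u)\le n^2$, since otherwise the left side of (4) is negative. Write $v=u-u^*$, and let $\Delta$ denote a difference along an edge. By (1), $|\Delta u^*|\le1$. By admissibility, $u^*$ jumps on at most $n^2/A^2$ edges.

**Step 1: Quantizing the field.** Let $w_i=\lfloor qv_i+\zeta\rfloor\in\mathbb Z^m$, with $\zeta$ uniform in $[0,1)^m$. Then $|\eta w_i-v_i|\le\eta$ and $|w_i|\le3qR$.

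Independently, construct nested grids $\Pi_0,\Pi_1,\dots$ that partition $\mathbb Z^m$ into cubes of side $4^l$. Let $O_l\in\Pi_l$ be the cube containing $0$. In each coordinate, we make $O_{l-1}$ the second or the third quarter of $O_l$ by a fair coin toss. Thus $O_l$ contains all integer vectors of norm at most $4^{l-1}$, for $l\ge1$. All $w_i$ lie in $O_L$, where $L=\lceil\log_4(3qR)\rceil+1$.

The *height* $H_e$ of an edge $e$ is the least $l$ for which the values of $w$ at its ends share a cube of $\Pi_l$. The edge is *cut* if $H_e>0$. Let $N_c$ be the number of cut edges.

An edge is cut with probability at most $\min(1,2q|\Delta v|)$. Stiffness and the Cauchy–Schwarz inequality give $\sum_e\min(1,|\Delta u|)\le n^2\sqrt{2/A}$. Hence $\mathbb EN_c\le C_qn^2/\sqrt A$.

Now condition on $w$ and consider a cut edge. At level $\lceil\log_4|\Delta w|\rceil$, at most one grid boundary per coordinate separates its two values. Each such boundary survives each further level with conditional probability at most $1/2$. So $\mathbb EH_e\le\log_4|\Delta w|+5$. Also $|\Delta w|\le8q\max(1,|\Delta u|/2)$ and $|\Delta u|/2\le R$. Jensen's inequality and $a(\rho)\ge a$ now give
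$$a\,\mathbb E[\tau_{H_e}\mid w]\le\rho(\|\Delta u\|)+C_q.$$

It follows that $a\sum_e\tau_{H_e}+A^{1/4}N_c$ has mean at most $E_s(u)+o(n^2)$. For each $u$ we fix an outcome, without reference to the images, such that
$$a\sum_e\tau_{H_e}\le E_s(u)+o(n^2),\qquad N_c=o(n^2). \tag{10}$$

**Step 2: Clusters and skeletons.** The *depth* $d_i$ is the least $l$ with $w_i\in O_l$. A *cluster of level $l$*, for $1\le l\le L$, is a connected component of $\{i:w_i\in U\}$ for a cube $U\in\Pi_{l-1}$ other than $O_{l-1}$. Pixel $i$ belongs to exactly one cluster at each level $1,\dots,d_i$. The clusters satisfy the hypotheses of Lemma A.1, and they are determined by the heights and depths.

A finite lattice set $\Gamma$ has at least $4\sqrt{|\Gamma|}$ boundary edges. Each boundary edge of a level-$l$ cluster either leaves $\Omega$ or has height at least $l$. So the level-$l$ clusters satisfy $4\sum_\Gamma\sqrt{|\Gamma|}\le2\#\{e:H_e\ge l\}+4n$. Since $\tau_L\le C_q\sqrt{\log R}=o(n)$, (9) and (10) yield
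$$a\Big(\sum_i\sigma_i+\sum_\Gamma\frac\beta{\sigma_\Gamma}\Big)\le a\sum_e\tau_{H_e}+2an\tau_L\le E_s(u)+o(n^2). \tag{11}$$
Here and below, $\sum_\Gamma$ runs over the clusters of all levels.

If $d_i\ge1$, the cube of $\Pi_{d_i-1}$ containing $w_i$ differs from $O_{d_i-1}$ in some coordinate. Let $\omega_i$ be the signed unit vector pointing to it along the first such coordinate. We call $\omega_i$ the *direction* of $i$. It is constant on each cluster. Since $|w_i|\le4^{d_i}$ and $\langle\omega_i,w_i\rangle\ge4^{d_i-2}$,
$$\langle\omega_i,w_i\rangle\ge|w_i|/16. \tag{12}$$

Call a pixel *near* if $|\eta w_i|\le T$, and *far* otherwise. A *patch* is a connected component of the graph of uncut edges. The *skeleton* of $u$ records:

- the grids up to level $L$ and the set of cut edges;
- for each patch, the residue of $w$ modulo $q$ and whether the patch is near, together with $w$ itself if it is near and the direction if it is far;
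- if $a>0$, all heights and depths.

We claim that only $e^{o(n^2)}$ skeletons occur. There are $2^{mL}$ choices of grids, and $L=o(n^2)$. By (10), there are $e^{o(n^2)}$ sets of cut edges. There are at most $N_c+1$ patches, each with at most $C_q$ choices.

If $a>0$, then (10) gives $\sum_e\sqrt{H_e}\le Cn^2$. By concavity,
$$\sum_{e\text{ cut}}\log H_e\le2N_c\log(Cn^2/N_c)=o(n^2).$$
Since $\sum_{H\ge1}H^{-2}<2$, the number of height assignments with $\sum\log H_e\le x$ is at most $2^{N_c}e^{2x}$. Along an edge, either the depth is unchanged or both depths are at most $H_e$. Following a spanning tree, the depths therefore have at most $(L+1)\prod_{e\text{ cut}}(H_e+2)=e^{o(n^2)}$ choices. This proves the claim.

Consequently, a bound that fails with probability $O(e^{-cn^2})$ for each skeleton, where $c>0$ is independent of $A$, holds for all skeletons with probability $1-o(1)$.

**Step 3: Blocks, and the near pixels.** Fix a regular array of $s\times s$ blocks separated by corridors of width $r$. Call a block *good* if $w$ is constant on it, its $K$-neighborhood lies in $\Omega$, and $u^*$ is constant on that neighborhood. The skeleton determines the good blocks. They cover all but $C\eta n^2$ pixels, and each uncovered pixel scores at most $1$. Replacing $u$ by $\bar u=u^*+\eta w$ changes each score by at most $C\eta$.

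By (1), pixels with the same image under $D^*$ are at distance at most $1$. So if $i$ lies in a good block, then $J_{j+u_i^*}=Y_j$ for $|j-i|<K$. If $i$ is also near, then
$$0\le\varphi_i(\bar u_i)-\psi_i\le\eta,\qquad \psi_i=\sum_{|j-i|<K}k(X_i,Y_j)\,G(i+\eta w_i-j). \tag{13}$$
For a fixed skeleton, the $\psi_i$ have dependence range at most $r+2K$, and $\mathbb E\psi_i\le M(\eta w_i)\le M(v_i)+C\eta$. By (7) and Step 2, with probability $1-o(1)$, every field satisfies
$$\sum_{i\text{ in near good blocks}}\varphi_i(u_i)\le\sum_{i\text{ in near good blocks}}M(v_i)+C\eta n^2. \tag{14}$$

**Step 4: The far blocks.** On a far good block $B$, write $\bar u=z_B+\theta_B$ with $z_B\in\mathbb Z^m$ and $\theta_B\in[0,1)^m$. The skeleton determines $\theta_B$. By (8), the score of $B$ is at most $f_B+C\eta s^2$, where $f_B=f_{s,\theta_B}(X_B,J_{B+z_B})$. Let $N_f$ be the number of pixels in far good blocks. We show that, with probability $1-o(1)$, every field satisfies
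$$\sum_Bf_B\le\Phi(a)N_f+E_s(u)+C\eta n^2. \tag{15}$$

If $a=0$, bound $f_B$ by $\max_yf_{s,\theta_B}(X_B,y)$. For a fixed skeleton these bounds are independent, with means at most $\Phi(0)s^2$. So (7) and Step 2 give (15).

Now let $a>0$. The function $\sigma$ is constant on $B$, with value $\sigma_B$, say. Put $\lambda_B=\eta+\sigma_B/a$, which the skeleton determines. Choose a law $Q$ maximizing $\Lambda_Q(\lambda_B)$ for the given $s$ and $\theta_B$, and let $Z_B$ be its function $Z$. Differentiating from $Q$ toward a point mass gives
$$\mathbb E\big[e^{\lambda_Bf_{s,\theta_B}(X_B,y)}/Z_B(X_B)\big]\le1\quad\text{for every tile }y. \tag{16}$$

Write
$$f_B=\frac{\log Z_B(X_B)}{\lambda_B}+\frac{\xi_B}{\lambda_B},\qquad \xi_B=\lambda_Bf_B-\log Z_B(X_B).$$
For a fixed skeleton, the first terms are independent and lie in $[0,s^2]$. Their means are at most $s^2(\Phi(a)+a^2\lambda_B)$, by (2). Hence, with probability $1-o(1)$, for all skeletons,
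$$\sum_B\frac{\log Z_B(X_B)}{\lambda_B}\le\Phi(a)N_f+a\sum_i\sigma_i+C\eta n^2. \tag{17}$$

The terms $\xi_B$ need more care, because a block may be matched to the copy of another block. Fix a skeleton, a direction $\omega$ and a number $\lambda$. Let $\mathcal B$ be the family of far good blocks with direction $\omega$ and $\lambda_B\le\lambda$. Let $n_{\mathcal B}$ be the number of clusters containing a block of $\mathcal B$.

The cube of a level-$l$ cluster is one of $4^m=e^\beta$ subcubes of the cube of the cluster above it, or of $O_l$ if there is none. So $w$ has at most $e^{\beta n_{\mathcal B}}$ possible restrictions to $\mathcal B$. Fix one of them.

Suppose that $i\in B\in\mathcal B$ and that the target pixel $i+z_B$ shows $Y_{i'}$, with $D^*(i')=i+z_B$. Put $t=\eta w_i$. Then $i'-i-t=u_i^*-u_{i'}^*-\theta_B$, so (1) gives $|i'-i-t|\le3+|t|/39$. By (12) and $|t|>T$,
$$\langle\omega,i'-i\rangle\ge|t|/16-|t|/39-3>s+r.$$

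Order the blocks of $\mathcal B$ by decreasing $\min_{i\in B}\langle\omega,i\rangle$. The last inequality shows that the tile $J_{B+z_B}$ and all earlier terms $\xi_{B'}$ depend only on the texture at distance greater than $r$ from $B$, and on independent randomness. This includes any clutter that they use. Thus $X_B$ is independent of them jointly. Applying (16) successively gives $\mathbb E\exp\sum_{B\in\mathcal B}\xi_B\le1$.

Apply Markov's inequality, and take a union bound over the restrictions of $w$, the at most $4n^2$ families $\mathcal B$, and the skeletons. With probability $1-o(1)$, every field and every such family satisfy
$$\sum_{B\in\mathcal B}\xi_B\le\beta n_{\mathcal B}+\eta^2n^2.$$

Integrate this inequality against $d\lambda/\lambda^2$ over $[\eta,\infty)$, and sum over directions. A cluster $\Gamma$ is counted for only one direction, and only when $\lambda\ge\sigma_\Gamma/a$. We obtain
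$$\sum_B\frac{\xi_B}{\lambda_B}\le a\sum_\Gamma\frac\beta{\sigma_\Gamma}+4\eta n^2. \tag{18}$$
Adding (17) and (18) and using (11) proves (15).

**Step 5: Conclusion.** Far pixels have $|v_i|\ge\delta$. For a near pixel, $M(v_i)\le\mu$, and $M(v_i)\le\mu_\delta$ if $|v_i|\ge\delta$. So (14) and (15) give (4) with error $C\eta n^2$. Choose $q$ so that $C\eta\le\varepsilon$, and then take $A$ large. ∎

### Proof of Proposition 4.2

Stiffness gives $A\le a\sqrt{m\log t}$, so $t\to\infty$ as $A\to\infty$. Put $x=\Lambda_Q'(\lambda)\in[0,1]$ and $h=\lambda x-\Lambda_Q(\lambda)$. Convexity gives $h\ge0$. Fix a small $\eta>0$, and let $S$ be the largest multiple of $s$ with $(h+2\eta^2)S^2\le m\log t$. Then $S\to\infty$. For large $A$, we also have $S\le\eta n$ and $S\le t/8$.

Consider an $S\times S$ square of the template and an independent square made of i.i.d. tiles of law $Q$. Let $F$ be the sum of $f_{s,\theta}$ over corresponding tiles. Given $X$, tilt the law of the second square by $e^{\lambda F}/\prod Z$, with the product taken over tiles. Under the tilted joint law, the law of large numbers gives
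$$F/S^2\to x,\qquad S^{-2}\sum\log Z\to\Lambda_Q(\lambda)$$
in probability. Undoing the tilt on the event that both quantities are close to their limits, we find that, with probability $1-o(1)$ over $X$,
$$\Pr\big(F\ge(x-\eta)S^2\mid X\big)\ge e^{-(h+\eta^2)S^2}. \tag{19}$$

Cut $\Omega$ into squares of side $S$, leaving narrow strips along two sides. We give each square at least $\lfloor t/4S\rfloor^m$ disjoint candidate squares in the target.

- Under (S2), use the nonzero shifts in $S\mathbb Z^m$ of norm at most $t/4$.
- Under (S1), $u^*$ varies by less than $n$. So one of the vertical strips $n-R<j_1\le-n$ and $2n<j_1\le R$ misses $D^*(\Omega)$. Its width is at least $R/3-1$. Take candidates aligned with the tiles, within a fixed set of at most $t/4$ consecutive columns of this strip. They lie in the rows of the template square if $m=1$, and in rows $1$ to $t/4$ if $m=2$.

In both cases, given the template square, its candidates consist of i.i.d. tiles of law $Q$. The corresponding displacements, with $\theta$ added, lie in the search range. Those of adjacent squares differ by at most $t$ in Euclidean norm.

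The number of candidates is at least $e^{(h+2\eta^2)S^2}/(8S)^m$. By (19), each square has a candidate with $F\ge(x-\eta)S^2$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ this holds for all but a fraction $\eta$ of the squares.

Send each square to its best candidate, with offset $\theta$. Give each leftover pixel the displacement of the nearest square. By (8), the total score is at least $(x-4\eta)n^2$. The field jumps on at most $2n^2/S$ edges, so for large $A$,
$$\frac{E_s}{n^2}\le\frac{2a\sqrt{m\log t}}S\le2a\sqrt h+4a\eta\le\frac h\lambda+a^2\lambda+4a\eta.$$
Since $x-h/\lambda=\Lambda_Q(\lambda)/\lambda$, a small $\eta$ gives (5). ∎

### Proof of Theorem 4.3

Let $\eta>0$ be small, and apply both propositions with error $\eta$.

*Part 1.* Use (13) with $w=0$, together with (7). These give $-E(u^*)\ge(\mu-C\eta)n^2$ with probability $1-o(1)$. Comparing with (4), every near-minimizer satisfies
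$$\big(\mu-\max\{\mu_\delta,\Phi(a)\}\big)\big(n^2-N(u)\big)\le C\eta n^2.$$
The first factor is positive by (H) and Lemma 2.3, and it does not depend on $\eta$. A small $\eta$ gives success.

*Part 2.* Choose a finite sequence $0=a_0<a_1<\cdots$ whose last term exceeds $a$, with $\Phi(a_l)-\Phi(a_{l+1})\le\eta$ for all $l$. Take $l$ with $a_l\le a(\rho)<a_{l+1}$. Choose $s,\theta,Q,\lambda$ that attain $\Phi(a_{l+1})$ to within $\eta$. Only finitely many such choices are needed, so one value of $A$ serves for all of them.

Generate the clutter as in (S1), filling any remaining clutter pixels with a fixed value. Proposition 4.2 with $a_{l+1}$ gives $-\inf E\ge(\Phi(a_l)-3\eta)n^2$. Since $\Phi(a_l)\ge\Phi(a)>\mu>\mu_\delta$, Proposition 4.1 with $a_l$ gives
$$-E(u)\le\Phi(a_l)n^2-(\Phi(a)-\mu)N(u)+\eta n^2.$$
With probability at least $1-2\eta$, every near-minimizer therefore satisfies $(\Phi(a)-\mu)N(u)\le(4\eta+1/A)n^2$. By Fubini's theorem, some fixed realization of the clutter has the same property. A small $\eta$ gives failure. ∎
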